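# What a Path of a Wide-sense Stationary Ergodic Process Is Worth: Exact Limits of Estimation and Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly consistent clustering of strict-sense stationary ergodic processes rests on Birkhoff's theorem. We determine what remains possible when stationarity holds in the wide sense and ergodicity in mean square. First, an entire infinite path is worth exactly one observation. The minimax squared error of Borel estimators of the common mean of $N$ independent paths with variance at most one is $1/N$, against $0$ in the strict-sense case. Second, no finite order of stationarity rescues clustering. For every $k$, each Borel clustering function is nearly a blind guess on some three-valued processes with shift-invariant $k$-dimensional marginals. Third, on a class described by rates of ergodicity, strongly consistent clustering is possible if and only if one rate dominates them all, whether or not the number of clusters is known.

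**MSC (2020):** 62M10 · 60G10 · 62H30 · 05D10

## 1 Introduction

Cluster analysis of stochastic processes groups long sample paths according to the mechanisms that generated them. Only one path of each process is available, so expectations have to be learned from that path. For strict-sense stationary ergodic processes, Birkhoff's theorem makes this possible almost surely.

Peng, Rao and Zhao (2018a) proposed to move this theory to wide-sense stationary processes, where only means and covariances are invariant in time. They include the almost sure convergence of sample moments in their definition of ergodicity. The classical wide-sense notion, which is also the one in their sequel (Peng et al., 2018b), requires convergence in mean square.

**Definition 1.1 (Mean-square ergodic process).** For a wide-sense stationary process $X=\{X_t\}_{t\in\mathbb N}$, put
$$\theta(X)=\Big(\mathbb EX_1,\ (\mathbb EX_1X_{1+u})_{u\ge0}\Big),\qquad 
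\widehat\theta_n(X)=\Big(\frac1n\sum_{t=1}^nX_t,\ \Big(\frac1n\sum_{t=1}^{n-u}X_tX_{t+u}\Big)_{u\ge0}\Big).$$
We write $X\in\mathcal E$ if each coordinate of $\widehat\theta_n(X)$ converges in $L^2$ to that of $\theta(X)$.

**Definition 1.2 (Ground truth and consistency).** The ground truth places two paths in the same cluster exactly when their values of $\theta$ agree. Its number of clusters is $\kappa$. An algorithm is *strongly consistent* if almost surely it outputs the ground truth once all paths are long enough. It is *weakly consistent* if its probability of doing so tends to one. In the online setting, where new paths keep arriving, this is required on every fixed finite set of paths.

For strict-sense stationary processes, the almost sure and mean-square notions lead to the same guarantees. This raises the question of whether strict stationarity can really be dispensed with. Can some procedure, possibly unrelated to sample moments, obtain almost sure guarantees on $\mathcal E$?

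### 1.1 Preliminary Results: Almost Sure Inference from One Path

For strict-sense stationary ergodic processes, Ryabko (2010a) and Khaleghi et al. (2016) gave strongly consistent clustering algorithms that need $\kappa$ but no rate of convergence. Without $\kappa$, clustering by distribution is impossible (Ryabko, 2010b). Yao (2026) constructed hypotheses on such processes that are weakly but not strongly testable.

In the wide sense, the sample mean can diverge. Gaposhkin (1977) reduced its convergence to that of an orthogonal series, to which the counterexamples of Menchoff (1923) apply. This excludes one estimator. For each fixed process, a subsequence of sample means still converges almost surely, and one may hope to select it from the data.

Simons (1971) studied whether limits in probability can be identified from one path, and Blackwell (1980) showed that no Borel function identifies them all. His theorem is the closest precedent for ours. It allows arbitrary sequences of random variables, whereas stationarity strongly restricts how time averages can fluctuate.

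### 1.2 Statistical Setting: Borel Functions of Complete Paths

We give the statistician the complete infinite paths and allow any Borel function of them. This includes the limiting output of every algorithm. A process is *$k$-wise stationary* if the law of $(X_{t_1+u},\dots,X_{t_k+u})$ never depends on $u\ge0$. We prove the following.

- **Estimation (Theorem 3.1).** For estimating a mean on $\mathcal E$, no Borel function of complete paths improves, in the worst case, on the average of their first observations.
- **Clustering (Theorem 4.2).** The output of a Borel clustering function can be made nearly independent of the ground truth. This holds for independent, bounded, $k$-wise stationary paths, for every finite $k$.
- **The exact boundary (Theorem 4.4).** On classes described by rates, strong consistency is equivalent to the existence of a common rate. Knowing $\kappa$ makes no difference.

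The theorems of Peng et al. (2018a) assume almost sure ergodicity and are not contradicted. Our results show that no algorithm can trade that assumption for mean-square ergodicity and a finite order of stationarity.

## 2 Random Words That a Borel Function Cannot Distinguish

Our paths follow a slowly moving level. An excursion of this level can be placed at random so that it leaves almost no trace in the moments. A sequence "up, down, up, down, …" then has two readings: upward excursions from level $0$, or one rise followed by downward excursions from level $1$. We arrange that a given Borel function takes the same value under all readings. Ultrafilters let us do this for several paths while keeping them independent.

### 2.1 Balanced Words and Ultrafilters

Fix $D\ge1$. A *word* is a nonempty finite sequence in $\mathbb Q^D$, viewed as a matrix with $D$ rows. Words form a countable semigroup $W$ under concatenation. For $b\in\mathbb Q^D$, the word $T_bw$ is obtained by adding $b$ to the first column of $w$. We say that $w$ is *marked by* $b$.

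For a random vector $\xi$ with finitely many values, define
$$\mathcal C(\xi)=\log\sum_{r\ge0}\frac{\|\mathbb E\xi^{\otimes r}\|_1}{r!},\qquad 
\|\mathbb E\xi^{\otimes r}\|_1=\sum_{n_1,\dots,n_r}|\mathbb E\,\xi_{n_1}\cdots\xi_{n_r}|,$$
where the term $r=0$ equals $1$. Expanding tensor powers gives, for independent $\xi,\xi'$,
$$\mathcal C(\xi+\xi')\le \mathcal C(\xi)+\mathcal C(\xi'),\qquad \mathcal C(\xi)\le\max\|\xi\|_1.\tag{2.1}$$

A random word is *balanced* if it has a fixed length, finitely many values, and independent rows that each sum to zero. Its *cost* is the largest value of $\mathcal C$ on its rows. A concatenation of independent balanced words is balanced, and its cost is at most the sum of their costs.

We use the following standard facts (Hindman and Strauss, 2012, Chapters 1–4).

- The ultrafilters on $W$ form a compact semigroup $\beta W\supset W$, in which $A\in qq'$ means $\{v:\{w:vw\in A\}\in q'\}\in q$.
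- The maps $q\mapsto qq'$ and $q\mapsto vq$ are continuous for $q'\in\beta W$ and $v\in W$.
- Every nonempty closed subsemigroup $\mathcal K$ contains an element $p=pp$, a *minimal idempotent*, such that $p\mathcal Kp$ is a group with identity $p$.

The use of minimal idempotents on words follows Furstenberg and Katznelson (1989).

Given $q_1,q_2,\ldots\in\beta W$, a *tree with stem* $\sigma$ is a tree of finite sequences of words, rooted at $\sigma$, in which the words that may follow a node $\tau$ form a member of $q_{|\tau|+1}$. The next lemma is known (see Todorcevic, 2010, Chapter 7). We include its short proof.

**Lemma 2.1.** *A Borel map from $W^{\mathbb N}$ to a finite set is constant on the branches of some tree with empty stem.*

*Proof.* Call $B\subset W^{\mathbb N}$ *decided* if every $\sigma$ is the stem of a tree whose branches lie all in $B$ or all outside $B$. Sets depending on one coordinate are decided, and so are complements of decided sets.

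Let $B=\bigcup_nB_n$ with each $B_n$ decided. Call $\tau$ *inner* if it is the stem of a tree with all branches in $B$. If $\tau$ is not inner, then $q_{|\tau|+1}$-most of its one-word extensions are not inner, since otherwise their trees could be glued. Moreover, for each $n$, some tree $\mathcal T_{\tau,n}$ with stem $\tau$ avoids $B_n$.

Start from a stem $\sigma$ that is not inner. Admit an extension of $\tau$ if it is not inner and lies in $\mathcal T_{\upsilon,n}$ for all $\sigma\preceq\upsilon\preceq\tau$ and $n\le|\upsilon|$. These are finitely many conditions, so we obtain a tree, and it avoids $B$. Hence all Borel sets are decided.

Finally, finitely many trees with empty stem have a common branch. The level sets of the map therefore cannot all be avoided. ∎

Let $\mathcal K$ be the set of $q\in\beta W$ such that, for every $A\in q$, there are $A$-valued balanced words of arbitrarily small cost. It is closed and contains the zero words.

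It is also a semigroup. Let $A\in qq'$ with $q,q'\in\mathcal K$. Take a balanced word $V$ of small cost with values in $\{v:A\in vq'\}$. Then take an independent one, $V'$, with values in $\bigcap_v\{w:vw\in A\}$, where $v$ ranges over the finitely many values of $V$. The word $VV'$ lies in $A$.

Fix a minimal idempotent $p$ of $\mathcal K$, and adjoin the empty word $1$ to $\beta W$ as an identity. Given $A\subset W$, say that a possibly empty word $v$ is *ready for* $q$ if $A\in vq$ and $A\in vpq$. Write $T_bp$ for the image of $p$ under $T_b$. Since $(T_bw)w'=T_b(ww')$, we have $(T_bp)p=T_bp$. Therefore
$$A\in v(T_bp)q\quad\Longrightarrow\quad\{w:\ v\,T_bw\text{ is ready for }q\}\in p.\tag{2.2}$$

To *draw a cell* is to choose a balanced word, independent of all earlier ones, whose values satisfy finitely many prescribed instances of (2.2). Its cost can be as small as we wish. In particular:

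- a word ready for $q$ can take an unmarked cell and stay ready for $q$;
- a word ready for $(T_bp)q$ can take a cell marked by $b$ and become ready for $q$.

One cell can serve finitely many words in both ways.

### 2.2 Excursions of Small Cost

Fix a nonprincipal ultrafilter $\mathcal U$ on the powers of two. When $a$ is a coordinate vector of $\mathbb Q^D$ or its negative, define
$$R_a=\lim_{m\to\mathcal U}\ p\,(T_{a/m}p)^m .$$
By continuity, $R_ap=R_a$, and
$$A\in vR_aq\quad\Longrightarrow\quad A\in vp(T_{a/m}p)^mq\quad\text{for $\mathcal U$-most }m.\tag{2.3}$$
The nested construction below is in the spirit of Menchoff's examples.

**Lemma 2.2.** $R_aR_{-a}\in\mathcal K$.

*Proof.* Let $A\in R_aR_{-a}$. Choose an arbitrarily large power of two $m$ with $A\in p(T_{a/m}p)^mR_{-a}$.

A *layout* of depth $0$ is a leaf. A layout of depth $j$ is a list
$$\Gamma_0\,\Lambda_1\,\Gamma_1\cdots\Lambda_m\,\Gamma_m$$
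of *gates* $\Gamma_l$ and layouts $\Lambda_l$ of depth $j-1$. Take the layout of depth $m$, whose leaves are indexed by $\tau\in\{1,\dots,m\}^m$. For $1\le j\le m$, the $j$th *entry* and *exit* gates of $\tau$ are the gates just before and just after the sublayout of depth $m-j$ that contains $\tau$. They depend only on $\tau_1,\dots,\tau_j$.

Draw one initial cell, and then read the layout from left to right.

- At a leaf $\tau$, choose a power of two $M_\tau\ge m$ as explained below, and draw one cell.
- At a gate, draw $\max(1,\max_\tau M_\tau/m)$ cells, where $\tau$ ranges over the leaves already passed.

A *marking for* $\tau$ marks one cell by $a/m$ in each entry gate of $\tau$, and $M_\tau/m$ cells by $-a/M_\tau$ in each exit gate.

We maintain the following for every $\tau$, every marking for $\tau$ and all values of the cells. Before the leaf $\tau$, the word built so far is ready for $(T_{a/m}p)^jR_{-a}$. After the cell of $\tau$, it is ready for $(T_{-a/M_\tau}p)^j$. In each case $j$ counts the marks of that kind still to come.

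Only finitely many words occur at each step, so (2.2) handles the initial cell and the gates. At the leaf $\tau$, the words belonging to $\tau$ are ready for $R_{-a}$. By (2.3), a common deterministic $M_\tau$ satisfies $A\in vp(T_{-a/M_\tau}p)^{M_\tau}$ for all these words $v$, and (2.2) applies again. At the end, every marked word lies in $A$. The total cost of the cells can be arbitrarily small.

Independently of the cells, choose $\tau$ uniformly. Given $\tau$, choose the marked cells uniformly and independently in its $2m$ gates. The resulting word is balanced. Up to sign, the marks add to one row the vector
$$S=\frac1m\sum_{j=1}^mS_j,\qquad\|S_j\|_1=2,$$
where $S_j$ comes from the $j$th entry and exit gates.

Let $u(\Gamma)$ be the uniform probability vector on the first columns of the cells of a gate $\Gamma$. Then
$$\overline S_j:=\mathbb E[S_j\mid\tau]=u(j\text{th entry gate})-u(j\text{th exit gate}).$$
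The average over $\tau_j$ telescopes, so $\|\mathbb E[\overline S_j\mid\tau_1,\dots,\tau_{j-1}]\|_1\le2/m$.

For distinct $j_1,\dots,j_r$, conditional independence gives $\mathbb E\bigotimes_lS_{j_l}=\mathbb E\bigotimes_l\overline S_{j_l}$. Averaging first over $\tau_{\max_l j_l}$ bounds the norm of this tensor by $2^r/m$. The tuples with a repetition form a fraction at most $\binom r2/m$ of all tuples, and each gives norm at most $2^r$. Thus
$$\mathcal C(S)\le\frac1m\sum_{r\ge1}\frac{2^r}{r!}\Big(1+\binom r2\Big)\le\frac{23}m .$$
By (2.1), there are $A$-valued balanced words of arbitrarily small cost. ∎

### 2.3 The Main Construction

A *ramp of height* $z\ge0$ is a deterministic vector $b(z)$ with nonnegative entries summing to $z$. We set $b(-z)=-b(z)$.

**Proposition 2.3.** *Let $F$ be a Borel map from $(\mathbb Q^D)^{\mathbb N}$ to a finite set. There are a value $F^*$ and a construction in rounds $j=0,1,\dots$ with the following properties.*

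*In round $j$, given any integer $K_j\ge0$ and any $\eta_j>0$, the construction produces:*

- *a balanced word $V_j$ of cost at most $\eta_j$, independent of the earlier ones;*
- *ramps $b_j^i(z)$ of the same length as $V_j$, for each row $i$ and each integer $|z|\le K_j$.*

*The law of $V_j$ and the ramps depend only on $K_0,\eta_0,\dots,K_j,\eta_j$. Write $b_j(\mathbf z)$ for the word with rows $b_j^i(z_i)$. Then, for all values of the $V_j$ and all $\mathbf z^j\in\{-K_j,\dots,K_j\}^D$,*
$$F\Big(\big(V_0+b_0(\mathbf z^0)\big)\big(V_1+b_1(\mathbf z^1)\big)\cdots\Big)=F^*.\tag{2.4}$$

*Proof.* Put $U_a=pR_a$, an element of the monoid $p(\beta W)p$. By Lemma 2.2, both $U_aU_{-a}=p(R_aR_{-a})p$ and $U_{-a}U_a$ lie in the group $p\mathcal Kp$. Hence each $U_a$ is invertible in the monoid, and the $U_a$ generate a countable group $\mathbb G$ with identity $p$.

Let $g_1,g_2,\dots$ list every element of $\mathbb G$ infinitely often. Set $g_0=p$ and $q_j=g_{j-1}^{-1}g_j$. Lemma 2.1 gives a tree such that $F$ takes one value $F^*$ on the concatenations of all its branches.

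For a node $\sigma$ of length $j$, let $A(\sigma)$ be the set of words $w_1\cdots w_r$, $r\ge1$, such that $(\sigma,w_1,\dots,w_r)$ is a node. This set belongs to $q_{j+1}\cdots q_{j'}=g_j^{-1}g_{j'}$ for every $j'>j$. It therefore belongs to every element of $\mathbb G$.

Suppose that each of the finitely many outcomes of the previous rounds has been assigned a node whose concatenation is the word built so far. Let $A$ be the intersection of the corresponding sets $A(\sigma)$. It suffices to construct $V$ and ramps such that $V+b(\mathbf z)\in A$ for all $\mathbf z\in\{-K,\dots,K\}^D$. The assigned nodes can then be extended, and every infinite outcome is the concatenation of a branch.

Let $a_1,\dots,a_D$ be the coordinate vectors. For each $\mathbf z$, the empty word is ready for
$$U_{\pm a_1}^{|z_1|}\cdots U_{\pm a_D}^{|z_D|}\,p\in\mathbb G,$$
where the signs are those of the $z_i$. We remove the factors from the left, in stages $(i,l)$ with $1\le i\le D$ and $1\le l\le K$, taken in lexicographic order.

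At stage $(i,l)$, a word belonging to a vector $\mathbf z$ with $|z_i|\ge l$ is ready for $pR_aq$, where $a=\operatorname{sgn}(z_i)a_i$ and $q$ is the rest of the product. One unmarked cell makes it ready for $R_aq$. By (2.3), choose one $m$ for all these words. A second unmarked cell makes each of them ready for $(T_{a/m}p)^mq$. Then $m$ cells marked by $a/m$ make it ready for $q$. The words with $|z_i|<l$ take the same cells unmarked and stay ready.

After the last stage all words are ready for $p$, and one more cell puts them in $A$. Let $V$ be the concatenation of the unmarked cells, drawn with total cost at most $\eta_j$. The marks in row $i$ depend only on $z_i$ and form the required ramp. ∎

### 2.4 From Words to Paths

Let $\rho_n=1-2^{-n}$. For a real sequence $\delta$, define
$$x_t(\delta)=\sum_{n\ge1}\delta_n(1-\rho_n^t),$$
with the value $0$ if the series does not converge absolutely. Thus the increment $\delta_n$ takes effect at times of order $2^n$.

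Suppose $\sum_j\eta_j<\infty$. Let $\Delta$ be a row of the infinite word in (2.4) whose height is $z$ in round $0$ and zero afterwards. We allow $z$ to be random and independent of the $V_j$. Let $\ell_j$ be the length of $V_0\cdots V_j$, and put
$$c^{(r)}=\mathbb E\Delta^{\otimes r},\qquad \Theta_j=\sum_{r\ge0}\frac1{r!}\sum_{n_1,\dots,n_r\le\ell_j}|c^{(r)}_{n_1\dots n_r}|.$$
By (2.1),
$$\Theta_0\le e^{K_0+\eta_0},\qquad\Theta_j\le e^{\eta_j}\Theta_{j-1}.\tag{2.5}$$
Hence every array $c^{(r)}$ is absolutely summable. In particular $\mathbb E\Delta_n^2$ is bounded. Since $1-\rho_n^t\le t2^{-n}$, the series $x_t(\Delta)$ converges absolutely almost surely. The first $\ell_j$ entries of $\Delta$ sum to $z$, so
$$x_t(\Delta)-z=-\lim_{j\to\infty}\sum_{n\le\ell_j}\Delta_n\rho_n^t\quad\text{a.s.}\tag{2.6}$$

## 3 Estimating the Mean: One Path Is Worth One Observation

**Theorem 3.1.** *For every $N\ge1$,*
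$$\inf_f\ \sup\ \mathbb E\big(f(X^{(1)},\dots,X^{(N)})-\mu\big)^2=\frac1N .$$
*The infimum is over Borel functions $f:(\mathbb R^{\mathbb N})^N\to\mathbb R$. The supremum is over $\mu\in\mathbb R$ and independent processes $X^{(i)}\in\mathcal E$ with mean $\mu$ and variance at most $1$.*

If the processes are also strict-sense stationary, the same quantity is $0$ by Birkhoff's theorem.

*Proof.* The average of the $N$ first observations gives the upper bound. For the lower bound, fix $f$, numbers $\sigma,\varepsilon\in(0,1)$ and positive integers $L,J$. Put $h=1/J$. We only use means in $[-L,L]$, so we may assume $|f|\le L$.

**Step 1. A problem with one observation per path.** Let $\zeta_1,\dots,\zeta_N$ be independent. Each is obtained by rounding an $\mathcal N(0,\sigma^2)$ variable to $h\mathbb Z$, and replacing the result by $0$ if its modulus exceeds $J$. These variables are symmetric, and $\mathbb E\zeta_i^2<1$ for large $J$.

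Let $\mathcal S=h\mathbb Z\cap[-L-J,L+J]$. For every $g:\mathcal S^N\to[-L,L]$ there is $\mu\in h\mathbb Z\cap[-L,L]$ with
$$\mathbb E\big(g(\mu+\zeta_1,\dots,\mu+\zeta_N)-\mu\big)^2\ge\Big(\frac N{\sigma^2}+\frac{\pi^2}{L^2}\Big)^{-1}-o(1),\tag{3.1}$$
as $J\to\infty$, uniformly in $g$.

Indeed, by the van Trees inequality (Gill and Levit, 1995), every estimator based on $N$ independent $\mathcal N(\mu_0,\sigma^2)$ variables has risk at least $(N/\sigma^2+\pi^2/L^2)^{-1}$ at some $|\mu_0|\le L$. Apply this to $g$, extended by zero and evaluated at the rounded observations. Then round $\mu_0$ to $\mu$. The law of the arguments of $g$ changes by $o(1)$ in total variation, and the loss is bounded by $4L^2$.

**Step 2. The map $F$.** Use $D=4N$ rows, with one main row and three auxiliary rows for each path. The main row moves the level. The auxiliary rows control a Gaussian noise that will make the sample covariances converge.

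Let $\mathcal V$ be the set of finitely supported sequences of nonnegative rationals with sum at most $1$. Enumerate it as $(a^y)_{y\in\mathbb Z}$, with $a^0=0$. For $y\in\mathbb Z^3$, put $w(y)=a^{y_1}$ if $y_3\le0$, and $w(y)=a^{y_2}$ otherwise.

From a point with $y_3\in\{0,1\}$, a nearest-neighbour walk can reach any prescribed value of $w$ while changing $w$ only at its last step. It first moves the unused coordinate and then flips $y_3$.

For three auxiliary rows $\delta'$, let $\widehat y_u\in\mathbb Z^3$ be the coordinatewise rounding of $\delta'_1+\dots+\delta'_u$. With independent standard normal variables $\xi_{n,u}$, $n\in\mathbb N$, $u\in\mathbb Z$, define the finite sum
$$Z_t(\delta')=\sum_{u=1}^t\sum_n\rho_n^{t-u}\sqrt{(1-\rho_n^2)\,w_n(\widehat y_u)}\ \xi_{n,u}.$$

Given all $4N$ rows and $s\in\mathcal S^N$, form the $N$ paths $s_i+hx_t(\delta^i)+Z_t(\delta'^i)$, using independent normal variables for different paths. Take the expectation of $f$ on these paths and round it to $h\mathbb Z$. Let $F$ list these numbers for all $s\in\mathcal S^N$.

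The map $F$ is Borel with finite range. The value $F^*$ from Proposition 2.3 is a function $g:\mathcal S^N\to[-L,L]$. Choose $\mu$ for this $g$ as in (3.1).

**Step 3. Choosing the heights.** Take $K_0=J^2$ and $K_j=1$ for $j\ge1$. Take $\eta_j\le1$ with $\sum_j\sqrt{\eta_j}$ small, and put $\eta=\sum_j\eta_j$. We describe one path and drop its index.

The main row $\Delta$ has height $z=-\zeta/h$ in round $0$, with $\zeta$ independent of the $V_j$, and height zero afterwards. Put $M_t=\zeta+hx_t(\Delta)$. The sums in (2.6) are bounded in every $L^r$, so
$$\mathbb E\,M_{t_1}\cdots M_{t_r}=(-h)^r\sum_{n_1,\dots,n_r}c^{(r)}_{n_1\dots n_r}\rho_{n_1}^{t_1}\cdots\rho_{n_r}^{t_r}.\tag{3.2}$$
In particular $M_t\to0$ in $L^4$.

Because $z$ is symmetric, its ramp has mean zero. Hence
$$\|c^{(1)}\|_1\le e^\eta-1,\qquad \|c^{(2)}\|_1\le\mathbb Ez^2+2(e^\eta-1).$$
The symmetric matrix
$$B=h^2\Big[(1-\varepsilon)c^{(2)}+\frac{(1-\varepsilon)^2}{\varepsilon}\,c^{(1)}\otimes c^{(1)}\Big]$$
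therefore satisfies $\|B\|_1\le\mathbb E\zeta^2+o(1)$ as $\eta\to0$.

The auxiliary heights in round $j$ are $y^j-y^{j-1}$. Here $y^{-1}=y^0=0$, and $(y^j)_{j\ge0}$ is a deterministic nearest-neighbour walk chosen below.

Consider a column $u$ of round $j$. The partial sum of the auxiliary rows up to $u$ is a point of the segment $[y^{j-1},y^j]$ plus a partial sum of three rows of $V_j$. Each coordinate of the latter has eighth moment at most $8!(e^{\eta_j}-1)$. Write $d_j(y)$ for the sup-norm distance from $y$ to this segment. Markov's inequality gives, with an absolute constant $C$,
$$\mathbb P(\widehat y_u=y)\le C\eta_j\,d_j(y)^{-8}\qquad\text{for }y\notin\{y^{j-1},y^j\}.\tag{3.3}$$
Define
$$\chi^j=\sum_{y\notin\{y^{j-1},y^j\}}\frac{\sqrt{C\eta_j}}{d_j(y)^{4}}\,w(y),\qquad 
v^j_n=\mathbf 1_{\{n\le\ell_j\}}\sum_{n'\le\ell_j}|B_{nn'}|+\sum_{i=0}^j\chi^i_n .$$
We have $\|\chi^j\|_1\le C'\sqrt{\eta_j}$ with $C'$ absolute. The sequence $v^j$ is determined after round $j$ and increases to a limit $v$. If $\sum_j\sqrt{\eta_j}$ is small enough, then $\|v\|_1\le1$ whatever the walk.

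We now choose the walk. Whenever it has no target, say after round $j$, pick an element of $\mathcal V$ that is at most $v^j$ coordinatewise and within $1/(j+1)$ of it in $\ell^1$. Walk to this value of $w$ as in Step 2, one step per round, and repeat.

Then $w(y^j)\to v$ in $\ell^1$, and both $w(y^{j-1})$ and $w(y^j)$ are at most $v^{j-1}$, where $v^{-1}=0$. By (3.3) and Minkowski's inequality, for $u$ in round $j$,
$$\|w_n(\widehat y_u)\|_{L^2}\le v_n^{j-1}+\chi_n^j\le v_n.\tag{3.4}$$
Since $0\le w_n\le1$, (3.3) also gives
$$\|w_n(\widehat y_u)-v_n\|_{L^2}\longrightarrow0\qquad(u\to\infty).\tag{3.5}$$

**Step 4. Wide-sense stationarity.** We complete the covariance to a stationary one, as in the dilation of harmonizable sequences (Abreu, 1970). Put
$$R(t,t')=\sum_{n,n'}(\operatorname{diag}v-B)_{nn'}\rho_n^t\rho_{n'}^{t'}
+\sum_n\sum_{u=1}^{t\wedge t'}\big(v_n-\mathbb Ew_n(\widehat y_u)\big)(1-\rho_n^2)\rho_n^{t+t'-2u}.$$
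The first sum is positive semidefinite by diagonal dominance, and the second by (3.4). By (3.5) and dominated convergence, $R(t,t)\to0$.

Let $M'$ be a Gaussian process with mean $-(1-\varepsilon)\varepsilon^{-1}\mathbb EM_t$ and covariance $R/\varepsilon$. Let $I$ equal $1$ with probability $1-\varepsilon$ and $0$ otherwise. Take them independent of each other and of everything else, and set
$$X_t=\mu+Z_t+IM_t+(1-I)M'_t .$$
Then $\mathbb EX_t=\mu$. From (3.2) and the identity
$$\rho^{|t-t'|}=\rho^{t+t'}+\sum_{u=1}^{t\wedge t'}(1-\rho^2)\rho^{t+t'-2u},$$
we obtain
$$\operatorname{Cov}(X_t,X_{t'})=\sum_nv_n\rho_n^{|t-t'|}.$$
Thus $X$ is wide-sense stationary with variance at most $1$.

**Step 5. Ergodicity.** The process
$$Z_t^*=\sum_n\sum_{u=-\infty}^t\rho_n^{t-u}\sqrt{(1-\rho_n^2)v_n}\ \xi_{n,u}$$
is stationary Gaussian with covariances tending to zero. Hence $\mu+Z^*\in\mathcal E$. Given the auxiliary rows, $Z_t-Z_t^*$ is centered Gaussian with variance at most
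$$\sum_n\Big[v_n\rho_n^{2t}+\sum_{u=1}^t(1-\rho_n^2)\rho_n^{2(t-u)}|w_n(\widehat y_u)-v_n|\Big].$$
By (3.4), (3.5) and dominated convergence, this bound tends to zero in $L^2$. So $Z_t-Z_t^*\to0$ in $L^4$. The same is true of $M_t$ and $M'_t$. Therefore $X_t-\mu-Z_t^*\to0$ in $L^4$, which gives $X\in\mathcal E$.

**Step 6. The risk.** The $N$ processes use disjoint rows and independent extra variables, so they are independent. With probability $(1-\varepsilon)^N$, all their indicators $I$ equal $1$. On that event they are the paths of Step 2 with $s_i=\mu+\zeta_i$.

By (2.4), the conditional expectation of $f$ given this event, $s$ and the rows is within $h$ of $g(s)$. Jensen's inequality and (3.1) give
$$\mathbb E(f-\mu)^2\ge(1-\varepsilon)^N\Big[\Big(\frac N{\sigma^2}+\frac{\pi^2}{L^2}\Big)^{-1}-o(1)-4Lh\Big].$$
Let $J\to\infty$, and then let $\varepsilon\to0$, $L\to\infty$ and $\sigma\to1$. ∎

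## 4 Clustering Wide-sense Stationary Ergodic Processes

### 4.1 Stationarity of Any Finite Order

To obtain bounded processes and higher orders of stationarity, we replace the Gaussian correction of Step 4 by the following one.

**Lemma 4.1.** *Let $k\ge2$, $\mu\in[1/4,3/4]$, and let $Y$ be a $[0,1]$-valued process. Suppose that for $1\le q\le k$ there is a finite signed measure $\nu_q$ on $(0,1)^q$ such that, for all $t_1,\dots,t_q$,*
$$\mathbb E\prod_{l=1}^q(Y_{t_l}-\mu)=\int\prod_{l=1}^q\lambda_l^{t_l}\,d\nu_q(\lambda).\tag{4.1}$$
*Then there is a $[0,1]$-valued process $\widetilde Y$ with mean $\mu$ whose joint moments of order at most $k$ are shift-invariant. Its law is within $C_k\sum_q\|\nu_q\|$ of that of $Y$ in total variation, and*
$$0\le\operatorname{Cov}(\widetilde Y_t,\widetilde Y_{t+u})\le C_k\sum_q\int\max_l\lambda_l^u\,d|\nu_q|(\lambda).$$
*The constant $C_k$ depends only on $k$.*

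*Proof.* Let $A$ be uniform on $k+1$ distinct points of $(0,1/4]$. By invertibility of the Vandermonde matrix, there are functions $\omega_q$ with
$$\mathbb E[\omega_q(A)A^j]=\mathbf 1_{\{j=q\}}\qquad(0\le j\le k).$$
Let $\Omega$ bound all the $|\omega_q|$.

For $\lambda\in(0,1)^q$, take independent stationary symmetric $\pm1$ Markov chains $(\xi^l_t)_{t\ge0}$, independent of $A$, with $\mathbb E\xi_0^l\xi_t^l=\lambda_l^t$. The process $P_t=(A/q)\sum_l\xi_t^l$ is centered, strictly stationary and bounded by $1/4$. For $0\le j\le k$,
$$\mathbb E\Big[\omega_q(A)\prod_{l=1}^q\xi_0^l\prod_{s=1}^jP_{t_s}\Big]=\mathbf 1_{\{j=q\}}\,q^{-q}\sum_{\pi\in\mathfrak S_q}\prod_{s=1}^q\lambda_{\pi(s)}^{t_s}.\tag{4.2}$$
Indeed, the expectation over $A$ vanishes unless $j=q$. When $j=q$, a nonzero term must use every chain, and hence uses each exactly once.

For each $q$, give $\lambda$ the weight $\Omega q^q\,d|\nu_q|/q!$, and tilt the law of $(A,\xi)$ by the probability density
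$$1-\frac1\Omega\,\frac{d\nu_q}{d|\nu_q|}(\lambda)\ \omega_q(A)\prod_l\xi^l_0 .$$
Let $Q$ be the resulting positive measure on the paths $\mu+P$, summed over $q$. Its mass $|Q|$ is at most $C_k\sum_q\|\nu_q\|$.

The left side of (4.1) is symmetric in the times. By (4.2), the tilts therefore cancel the moments of $Y-\mu$ of orders $1,\dots,k$ exactly. Only the moments of the untilted stationary mixture remain. Give $\widetilde Y$ the law $(\operatorname{Law}(Y)+Q)/(1+|Q|)$. The covariance bound follows from $\mathbb EP_tP_{t+u}=q^{-2}\mathbb EA^2\sum_l\lambda_l^u$. ∎

A *white noise* is a centered uncorrelated process with constant variance. The ground truth of a family of white noises is determined by their variances.

**Theorem 4.2.** *Let $N\ge1$, $\kappa,k\ge2$ and $\varepsilon>0$. There are distinct numbers $\sigma_1^2,\dots,\sigma_\kappa^2$ with the following property.*

*For every Borel function $f$ from $N$ complete paths to a finite set, there is a probability distribution $\Pi$ on that set such that every labelling $\mathbf z\in\{1,\dots,\kappa\}^N$ admits processes satisfying:*

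1. *$X^{(1)},\dots,X^{(N)}$ are independent, $k$-wise stationary, $\{-1,0,1\}$-valued white noises in $\mathcal E$;*
2. *$X^{(i)}$ has variance $\sigma^2_{z_i}$;*
3. *the law of $f(X^{(1)},\dots,X^{(N)})$ is within $\varepsilon$ of $\Pi$ in total variation.*

*Proof.* Put
$$g(x)=\frac12+\alpha\sin\frac{x}{k\kappa},\qquad\sigma_z^2=g(z),$$
where $0<\alpha\le1/4$ and $NkC_k\alpha e^{\kappa+1}\le\varepsilon/2$. The numbers $\sigma_1^2,\dots,\sigma_\kappa^2$ are distinct.

Given $y\in[0,1]^{\mathbb N}$, the process *sampled from* $y$ has independent coordinates. Its coordinate $t$ equals $1$ or $-1$ with probability $y_t/2$ each, and equals $0$ otherwise.

Take $D=N$. For rows $\delta^1,\dots,\delta^N$, sample independently from the sequences $(g(x_t(\delta^i)))_t$, and consider the resulting law of $f$. This law is a Borel function of the rows. Partition the simplex of possible laws into finitely many Borel sets of diameter at most $\varepsilon/2$, and let $F$ record the set that is hit. Apply Proposition 2.3 and choose $\Pi$ in the set $F^*$.

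Take $K_0=\kappa$ and $\eta_0=1/2$. For $j\ge1$, take $K_j=0$ and any $\eta_j\le2^{-j-1}$. Use the heights $\mathbf z$ in round $0$. Consider one row $\Delta$, of height $z$, and put $Y_t=g(x_t(\Delta))$ and $\mu=g(z)$. We have
$$g(z-y)-g(z)=\alpha\sum_{r\ge1}g_r\frac{y^r}{r!},\qquad|g_r|\le k^{-r}.$$

Insert the finite sums from (2.6), multiply $q\le k$ such series, and take expectations. This produces an expression of the form (4.1), with one atom for each $r_1,\dots,r_q\ge1$ and each $\mathbf n\in\mathbb N^r$, where $r=\sum_lr_l$. The atom has weight
$$\alpha^q\,c^{(r)}_{\mathbf n}\prod_l\frac{g_{r_l}}{r_l!}.$$
Its coordinate $\lambda_l$ is the product of the $\rho_n$ over the $l$th group of $r_l$ entries of $\mathbf n$.

By the multinomial theorem, $\sum_{r_1+\dots+r_q=r}\prod_l k^{-r_l}/r_l!\le1/r!$. Set $\Theta_{-1}=0$. By (2.5), the atoms whose largest index lies in round $j$ have total absolute weight at most
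$$\alpha(\Theta_j-\Theta_{j-1})\le2\alpha e^{\kappa+1}\eta_j.\tag{4.3}$$
All their coordinates are at most $\rho_{\ell_j}$. We may therefore pass to the limit in (2.6), by bounded convergence on the left and absolute convergence on the right. This proves (4.1) with $\|\nu_q\|\le\alpha e^{\kappa+1}$.

Apply Lemma 4.1 to each row, and sample the $X^{(i)}$ independently from independent processes $\widetilde Y^{(i)}$. Replacing the independent $Y^{(i)}$ by the $\widetilde Y^{(i)}$ changes the law of $f$ by at most $\varepsilon/2$. Together with (2.4), this proves property 3.

Each $X=X^{(i)}$ is a white noise with variance $\mathbb E\widetilde Y_t=\sigma_{z_i}^2$. The probability of a pattern at $k$ or fewer distinct times is the expectation of a polynomial of degree at most $k$ in $\widetilde Y$. Hence $X$ is $k$-wise stationary.

For $u\ge1$, the products $X_tX_{t+u}$ are orthogonal in $t$. So the sample mean and the sample moments at positive lags have mean square at most $1/n$. At lag zero,
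$$\operatorname{Var}\Big(\frac1n\sum_{t\le n}X_t^2\Big)\le\frac1n+\frac1{n^2}\sum_{s,t\le n}\operatorname{Cov}(\widetilde Y_s,\widetilde Y_t).$$
Now use Lemma 4.1, (4.3) and
$$n^{-2}\sum_{s,t\le n}\rho^{|s-t|}\le\min\Big\{1,\frac2{n(1-\rho)}\Big\}.$$
Every coordinate of $\widehat\theta_n(X)$ then has mean squared error at most
$$C\sum_{j\ge0}\eta_j\min\{1,2^{\ell_j}/n\},\tag{4.4}$$
where $C$ depends only on $k$ and $\kappa$. This tends to zero, so $X\in\mathcal E$. ∎

**Corollary 4.3.** *Let $k\ge2$ and $\varepsilon>0$.*

*(a) Let $N>\kappa\ge2$. Every algorithm that is given $\kappa$ and is weakly consistent on $\mathcal E$ errs infinitely often, with probability at least $1-2\varepsilon$, on some processes as in Theorem 4.2.*

*(b) There is a $k$-wise stationary binary process, with covariances tending to zero, whose averages diverge with probability at least $1-2\varepsilon$.*

*Proof.* For (a), run the algorithm on the first $n$ observations of each path. Let $f$ be its eventual output, or an extra symbol if there is none. Take two different partitions $G,G'$ into $\kappa$ clusters. Under the ground truth $G'$, weak consistency gives $\mathbb P(f=G)=0$, so $\Pi(G)\le\varepsilon$. Under $G$, we then have $\mathbb P(f=G)\le2\varepsilon$.

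For (b), take $N=1$ and $\kappa=2$. Let $f$ indicate whether the averages of $X_t^2$ converge to $\sigma_1^2$. This event has probability zero for $z=2$, and hence at most $2\varepsilon$ for $z=1$. For $z=1$, convergence in $L^2$ excludes any other limit. The binary process $X_t^2$ has the required covariances by Lemma 4.1. ∎

### 4.2 Asymptotically Consistent Clustering Algorithms

To measure convergence we use the bounded dissimilarity
$$d(\theta,\theta')=\sum_{l\ge1}2^{-l}\min\{1,|\theta_l-\theta'_l|\}.$$
A *rate* is a positive sequence $\varphi(n)$ that is nonincreasing and tends to zero, with $n\varphi(n)$ nondecreasing. For a set $\Phi$ of rates, let $\mathcal E(\Phi)$ consist of the $X\in\mathcal E$ such that
$$e_n(X):=\mathbb E\,d\big(\widehat\theta_n(X),\theta(X)\big)^2=O(\varphi(n))\quad\text{for some }\varphi\in\Phi .$$
Both the constant and $\varphi$ may depend on $X$. Every $X\in\mathcal E$ has a rate, for example $1/n+\sup_me_m(X)\min\{1,m/n\}$.

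The following subsequence algorithm is elementary. The content of Theorem 4.4 is that it succeeds whenever any method does.

> **Algorithm 1: Offline and online clustering, with unknown $\kappa$**
>
> **Input:** the current paths and a positive sequence $\psi(n)\to0$.
>
> 1. Fix $n_1<n_2<\cdots$ with $\psi(n_j)\le j^{-4}$.
> 2. For each pair of paths, take the largest $j$, if any, such that both have length at least $n_j$.
> 3. Link the pair if their values of $\widehat\theta_{n_j}$ are within $2/j$ under $d$. Link each path to itself.
> 4. Label each path by the smallest index linked to it.
>
> **Output:** the classes of equal labels.

**Theorem 4.4.** *Let $\Phi$ be a set of rates. For paths sampled from $\mathcal E(\Phi)$, the following are equivalent.*

1. *There is a positive sequence $\psi(n)\to0$ such that $\varphi=O(\psi)$ for every $\varphi\in\Phi$.*
2. *Some algorithm that is not given $\kappa$ is strongly consistent, offline and online, under arbitrary dependence between the paths.*
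3. *Some algorithm that is given $\kappa$ is strongly consistent offline.*
4. *Some Borel function of three complete paths returns the ground truth almost surely whenever the paths are independent and $\kappa=2$.*

*Proof.* Assume 1. For each path, Markov's inequality gives
$$\mathbb P\big(d(\widehat\theta_{n_j},\theta)>1/j\big)=O(j^{-2}).$$
By the Borel–Cantelli lemma, almost surely Algorithm 1 eventually links a given pair exactly when their values of $\theta$ agree. The labels of the first $N$ paths depend only on those paths. This proves 2.

Clearly 2 implies 3. Taking the eventual output of the algorithm shows that 3 implies 4.

Now suppose that 1 fails, and let $f$ be a Borel clustering function of three paths. Run the proof of Theorem 4.2 with $N=3$, $\kappa=2$, $\varepsilon=1/3$ and any $k\ge2$. Take $\eta_j=1/m_j$ for integers $2=m_0<m_1<\cdots$ with $m_j\ge2^{j+1}$.

The length $\ell_j$ depends only on $m_0,\dots,m_j$, and only finitely many such sequences end at a given integer. Hence there is a strictly increasing $H:\mathbb N\to\mathbb N$ with $2^{\ell_j}\le H(m_j)$ for all these choices.

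Put $\psi(n)=1/m$ for $H(m)\le n<H(m+1)$, and $\psi(n)=1$ for $n<H(1)$. Some $\varphi\in\Phi$ is not $O(\psi)$. Since $\varphi$ is nonincreasing, $m\varphi(H(m))$ is unbounded. We can therefore choose the $m_j$ so that $m_j\varphi(H(m_j))\ge2^j$ for all $j\ge1$. The two monotonicity properties of a rate give
$$\eta_j\min\{1,2^{\ell_j}/n\}\le2^{-j}\varphi(H(m_j))\min\{1,H(m_j)/n\}\le2^{-j}\varphi(n).$$
The term $j=0$ of (4.4) is $O(1/n)=O(\varphi(n))$. Thus all the constructed processes belong to $\mathcal E(\Phi)$.

The labellings $(1,1,2)$ and $(1,2,2)$ have different ground truths, but the corresponding laws of $f$ are within $2/3$ in total variation. So 4 fails. ∎

## 5 Conclusion and Future Perspectives

Under strict-sense stationarity, one complete path of a process in $\mathcal E$ determines its mean and covariances, and knowing $\kappa$ replaces a rate of convergence. Both facts fail in the wide sense. For estimating the mean, a complete path has the worst-case value of its first observation. For clustering, no finite order of stationarity helps, and a common rate is necessary and sufficient on the classes $\mathcal E(\Phi)$.

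Some restriction such as Borel measurability is needed. Under the continuum hypothesis, Mokobodzki's medial limit is a universally measurable function that almost surely returns the limit of every bounded sequence converging in probability (Meyer, 1973). Applied to the arctangents of the sample moments, it recovers $\theta$ on all of $\mathcal E$. By Theorem 3.1, no such function is the limit of an algorithm.

Two questions remain open. In Theorem 3.1 the paths share a mean but may have different laws, and we do not know the minimax value for $N\ge2$ identically distributed paths. In Theorem 4.2 stationarity holds to order $k$ while ergodicity is required to order two. We do not know whether the theorem persists when all moments up to order $k$ must be mean-square ergodic.
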